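\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\seq}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\res}{res}

\title{Dimension-free duality and stability for the LP formulation of optimal control problems for jump-diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

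\begin{document}
\maketitle

\begin{abstract}
We study the linear programming (LP) formulation of a discounted control problem for jump-diffusions in $\R^d$, or in a separable Hilbert space, where the drift may contain the generator of a contraction semigroup. Uniformly in the control, the remaining drift, the diffusion and the small jumps are Lipschitz, the large jumps are uniformly continuous in measure, and the cost is bounded and uniformly continuous. We prove that the value function is a uniform limit of classical sub-solutions of the Hamilton-Jacobi-Bellman equation, with explicit bounds on the error, the gradient and the (G\^ateaux) Hessian that do not depend on the dimension. No compactness or non-degeneracy is needed. For Lipschitz data and a large discount rate, we deduce that a measure satisfying the LP constraint up to an error $\delta$ lies within $C\sqrt\delta$ of the convex hull of the occupation measures, with $C$ independent of the dimension. We also find the optimal rate for every smaller discount rate.
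\end{abstract}

\section{Introduction}

The linear programming (LP) approach to stochastic control replaces each control by its occupation measure, which satisfies a linear equation. The dual program maximizes over smooth sub-solutions of the Hamilton-Jacobi-Bellman (HJB) equation. The basic question is whether the value function $V$ agrees with the primal value $\rho$ and the dual value $\rho^*$. This paper concerns a stronger form of that question: how large must the derivatives of a nearly optimal sub-solution be, and must they grow with the dimension of the state?

Fleming and Vermes \cite{FV} established duality for controlled diffusions. Stockbridge \cite{Sto}, Bhatt and Borkar \cite{BB} and Kurtz and Stockbridge \cite{KS} identified the feasible measures with the occupation measures of relaxed solutions of general martingale problems. The paper \cite{BB} allows a Polish state space and also studies the dual program. The identity $\rho=V$ is therefore well understood for relaxed controls. For recent work see Chhatoi et al.\ \cite{CHMS} on deterministic evolution equations in Hilbert spaces, and Bank and de Feo \cite{BdF} on duality for diffusions in $\R^d$.

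Buckdahn et al.\ \cite{BGQ} constructed nearly optimal sub-solutions by Krylov's method of shaking the coefficients and mollifying \cite{Kry,BJ}. Building on Jakobsen et al.\ \cite{JKL}, Serrano \cite{Ser} proved in this way that $V=\rho=\rho^*$ for jump-diffusions in $\R^d$ with bounded Lipschitz data, a compact control set and an exponential moment of the L\'evy measure. In a fixed dimension Krylov's method also gives rates. However, mollification at scale $\eps$ can turn a $1$-Lipschitz function into one with Hessian of order $\sqrt d/\eps$ (Remark \ref{rem:moll}), so these bounds are lost as $d\to\infty$. In Hilbert spaces, $\calC^{1,1}$ bounds are available when $V$ is already semiconcave, either through a sup-convolution, as in Daudin et al.\ \cite{DDJ}, or under further convexity assumptions, as in de Feo et al.\ \cite{dFSW}. With merely Lipschitz coefficients, $V$ need not be semiconcave.

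We prove a uniform and dimension-free version of Serrano's theorem. Suppose that the drift, the diffusion and the small jumps are Lipschitz, that the large jumps are uniformly continuous in measure, and that the cost is bounded and uniformly continuous, all uniformly in the control. Then for every $\eps>0$ there is a classical sub-solution $f$ with
\[
V-C_0\,\omega(\eps)\le f\le V,\qquad |Df|\le 5\,\omega(\eps)/\eps,\qquad \|D^2f\|\le 8\,\omega(\eps)/\eps^2 ,
\]
where $\omega$ is a modulus of continuity determined by the data and $C_0$ is explicit. The control set need not be compact, and the large jumps need no moments. The result holds with the same constants in a separable Hilbert space, where $D^2f$ is a G\^ateaux derivative and the drift may contain the generator of any contraction semigroup. No smoothing, compact embedding or weak continuity is assumed, so semilinear wave and Schr\"odinger equations with Lipschitz nonlinearities are covered as well as parabolic ones. As a consequence we obtain dimension-free stability of the primal program under errors in the constraint, at a rate which is optimal for Lipschitz data. To our knowledge these dimension-free statements are new even without jumps.

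The main tool is the regularization of Lasry and Lions \cite{LL}, written as a supremum of penalized averages of translates of $V$. In finite dimensions, sup-inf convolutions of second-order sub-solutions appear in Crandall et al.\ \cite{CKSS} and Chen and Zhu \cite{CZ}, and a related use of convex envelopes is due to Alvarez et al.\ \cite{ALL}. What we add is the observation that the penalty is a squared Hilbert norm which obeys a Gronwall inequality along the stochastic flow (Lemma \ref{lem:key}).

Section 2 describes the control problem and the linear programs, and states the results. Section 3 constructs the sub-solutions. Section 4 proves the stability estimate and shows that the rates are sharp.

\section{Optimal control problem and LP formulation}

Let $H$ and $\Xi$ be separable real Hilbert spaces, possibly of finite dimension. Let $\nu$ be a $\sigma$-finite measure on a standard Borel space $E$. We split $E$ into disjoint sets $E_0$ and $E_1$ of ``small'' and ``large'' jumps, with
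\[
\lambda:=\nu(E_1)<\infty .
\]
We fix a filtered probability space satisfying the usual conditions. It carries a cylindrical Wiener process $W$ on $\Xi$ and an independent Poisson random measure $N$ with intensity $\nu(dz)\,dt$. Both are adapted, and the increments of $(W,N)$ after time $t$ are independent of $\mathcal F_t$. We write $\tilde N$ for the compensated measure.

Let $(U,d_U)$ be a separable metric space and $\U$ the set of predictable $U$-valued processes. For $u\in\U$ and $X_0=x\in H$ the state equation is
\begin{equation}\label{sde}
\begin{split}
dX_t={}&[AX_t+b(X_t,u_t)]\,dt+\sigma(X_t,u_t)\,dW_t\\
&+\int_{E_0}\eta(X_{t-},u_t,z)\,\tilde N(dz,dt)+\int_{E_1}\eta(X_{t-},u_t,z)\,N(dz,dt).
\end{split}
\end{equation}
The coefficients and the running cost $h:H\times U\to\R$ are Borel, and $\sigma$ takes values in the Hilbert-Schmidt operators from $\Xi$ to $H$. A \emph{modulus} is a continuous, concave, non-decreasing function on $[0,\infty)$ that vanishes at $0$. Throughout the paper we assume the following, for all $x,y\in H$ and $u\in U$.
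\begin{enumerate}
\item[(A1)] $A$ generates a strongly continuous contraction semigroup $(S_t)$ on $H$.
\item[(A2)] The function $\Lambda:=|b|+\|\sigma\|_{\rm HS}^2+\int_{E_0}|\eta|^2\,d\nu$ satisfies $\sup_u\Lambda(0,u)<\infty$, and
\begin{gather*}
|b(x,u)-b(y,u)|\le K_1|x-y|,\\
\|\sigma(x,u)-\sigma(y,u)\|^2_{\rm HS}+\int_{E_0}|\eta(x,u,z)-\eta(y,u,z)|^2\,\nu(dz)\le K_2^2|x-y|^2 .
\end{gather*}
\item[(A3)] For some modulus $\omega_1$,
\[
\int_{E_1}\big(|\eta(x,u,z)-\eta(y,u,z)|\wedge1\big)\,\nu(dz)\le\omega_1(|x-y|\wedge 1).
\]
\item[(A4)] $h$ is bounded, and $|h(x,u)-h(y,u)|\le\omega_2(|x-y|\wedge1)$ for some modulus $\omega_2$.
\end{enumerate}
Semigroups with $\|S_t\|\le e^{\alpha t}$ are covered by moving the term $\alpha x$ into $b$.

Equation \eqref{sde} has a unique c\`adl\`ag mild solution $X^{x,u}$. It satisfies the equation when tested against vectors of $D(A^*)$, and it is a Markov process if the control is constant. See \cite[Chapter 9]{PZ} and \cite{FTT} for these standard facts; the large jumps are inserted one at a time. Given a discount rate $c>0$, set
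\[
\calJ(x,u):=\Exp\int_0^\infty e^{-ct}h(X^{x,u}_t,u_t)\,dt,\qquad V(x):=\inf_{u\in\U}\calJ(x,u).
\]
Then $\calJ(x,u)=\int h\,d\gamma^{x,u}$ for the \emph{occupation measure}
\[
\gamma^{x,u}(B):=\Exp\int_0^\infty e^{-ct}\one_B(X^{x,u}_t,u_t)\,dt,\qquad B\in\mathcal B(H\times U).
\]

Let $\calC^2_{\rm b}(H)$ be the space of Fr\'echet differentiable $f:H\to\R$ such that $Df$ has a G\^ateaux derivative $D^2f(y)\in L(H)$ at every point, $y\mapsto D^2f(y)v$ is continuous for each $v\in H$, and
\[
\|f\|_2:=\max\{|f|_0,\,|Df|_0,\,|D^2f|_0\}<\infty .
\]
Here $|\cdot|_0$ is the supremum norm, and the Hessian is measured in operator norm. For $H=\R^d$ this is the usual space. For $f\in\calC^2_{\rm b}(H)$ put
\begin{align*}
G^uf(y)&:=\seq{b,Df(y)}+\tfrac12\Tr[\sigma^*D^2f(y)\sigma]
+\int_{E_0}\big\{f(y+\eta)-f(y)-\seq{\eta,Df(y)}\big\}\,d\nu,\\
J^uf(y)&:=\int_{E_1}\{f(y+\eta)-f(y)\}\,d\nu,
\end{align*}
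with the coefficients evaluated at $(y,u)$. Let $\calD$ be the space of cylindrical functions $\varphi(y)=\psi(\seq{y,v_1},\dots,\seq{y,v_n})$ with $\psi\in\calC^2_{\rm b}(\R^n)$ and $v_i\in D(A^*)$. On $\calD$ the generator of \eqref{sde} is
\[
\calL^u\varphi(y):=\seq{y,A^*D\varphi(y)}+(G^u+J^u)\varphi(y).
\]

Set $q=0$ if $\Lambda$ is bounded and $A=0$, $q=1$ if $\Lambda$ is bounded and $A\neq0$, and $q=2$ otherwise. Let $\M$ be the set of finite non-negative Borel measures $\mu$ on $H\times U$ with $\int|y|^q\,d\mu<\infty$. Such measures integrate $\calL^u\varphi(y)$ for every $\varphi\in\calD$. The \emph{residual} of $\mu\in\M$ is
\[
\res_x(\mu):=\sup_{\varphi\in\calD,\ \|\varphi\|_2\le1}\Big|\int[c\varphi-\calL^u\varphi](y)\,\mu(dy,du)-\varphi(x)\Big| .
\]
The primal program with tolerance $\delta\ge0$ is
\[
\rho_\delta(x):=\inf\Big\{\int h\,d\mu:\ \mu\in\M,\ \res_x(\mu)\le\delta\Big\},
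\]
and $\rho:=\rho_0$ is the value of the usual LP problem.

A function $f\in\calC^2_{\rm b}(H)$ is a (classical) \emph{sub-solution} if
\begin{equation}\label{hjb}
cf(y)-\seq{Ay,Df(y)}-(G^u+J^u)f(y)\le h(y,u),\qquad y\in D(A),\ u\in U. \tag{HJB}
\end{equation}
The dual program is
\[
\rho^*(x):=\sup\{f(x): f\text{ is a sub-solution}\}.
\]
Finally, we absorb the large jumps into the cost by setting
\begin{equation}\label{hhat}
\hat h(y,u):=h(y,u)+\int_{E_1}V(y+\eta(y,u,z))\,\nu(dz).
\end{equation}
We can now state the main result.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A4)}. Then $V$ and the functions $\hat h(\cdot,u)$, $u\in U$, have a common modulus of continuity, which can be chosen to depend only on $c,K_1,K_2,\lambda,\omega_1,\omega_2$. Let $\omega\not\equiv0$ be any common modulus. For every $\eps>0$ there is a sub-solution $f_\eps$ such that
\begin{equation}\label{mainbounds}
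V-C_0\,\omega(\eps)\le f_\eps\le V\ \text{ on }H,\qquad
|Df_\eps|_0\le\frac{5\,\omega(\eps)}{\eps},\qquad
|D^2f_\eps|_0\le\frac{8\,\omega(\eps)}{\eps^2},
\end{equation}
where
\[
C_0:=1+\frac{3+9K_1+6K_2^2+\lambda}{c}.
\]
In particular $V=\rho^*$. If $\dim H<\infty$, then $f_\eps$ is of class $\calC^\infty$.
\end{theorem}

The modulus is explicit for Lipschitz data. If $\omega_1(r)=K_3r$, put
\begin{equation}\label{m}
\kappa:=K_1+\tfrac12K_2^2+K_3,\qquad m(r):=\int_0^\infty e^{-ct}\big(re^{\kappa t}\wedge1\big)\,dt .
\end{equation}
If moreover $\omega_2(r)=Lr$ with $L>0$, Lemma \ref{lem:mod} below shows that one may take
\begin{equation}\label{lipmod}
\omega=L(1+c+\lambda+K_3)\,m .
\end{equation}
For $c>\kappa$ we have $m(r)\le r/(c-\kappa)$. In that case sub-solutions with Hessian bounded by $M$ reach $V$ up to $C/M$, with $C$ independent of $H$, $A$ and $U$.

The setting of \cite{Ser} corresponds to $H=\R^d$, $A=0$ and $E_1=\{|z|\ge1\}$. The hypotheses made there give $q=0$ and linear moduli $\omega_1,\omega_2$, and under them compensating the large jumps only adds a bounded Lipschitz term to $b$. The functions $f_\eps$ are admissible in the dual program of \cite{Ser}, so Theorem \ref{main} contains the main theorem of that paper.

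For the consequence on the primal side, let $\Gamma(x)$ be the convex hull of $\{\gamma^{x,u}:u\in\U\}$. Let $\calH$ be the set of functions $H\times U\to[-1,1]$ that are $1$-Lipschitz for the metric $|y-y'|+d_U(u,u')$, and put $\|\mu\|_{\rm BL}:=\sup_{g\in\calH}\int g\,d\mu$ for finite signed measures $\mu$.

\begin{theorem}\label{stab}
Assume {\rm(A1)--(A4)}, let $\omega$ and $C_0$ be as in Theorem \ref{main}, and let $x\in H$.
\begin{enumerate}
\item[(i)] For $0<\delta\le1$,
\[
0\le V(x)-\rho_\delta(x)\le(2C_0+8)\,\omega(\sqrt\delta)+\delta|h|_0/c .
\]
If $\gamma^{x,u}\in\M$ for all $u\in\U$, which is automatic when $q=0$, then $V(x)=\rho(x)=\rho^*(x)$.
\item[(ii)] Suppose that $\omega_1(r)=K_3r$. There is a constant $C$, depending only on $c,K_1,K_2,K_3,\lambda$, such that every $\mu\in\M$ with $\res_x(\mu)\le\delta\le1$ satisfies
\[
\inf_{\gamma\in\Gamma(x)}\|\mu-\gamma\|_{\rm BL}\le C\,m(\sqrt\delta).
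\]
\end{enumerate}
\end{theorem}

Computing the integral in \eqref{m} gives, as $\delta\to0$,
\[
m(\sqrt\delta)\asymp
\begin{cases}
\delta^{1/2},& c>\kappa,\\
\delta^{1/2}\log(1/\delta),& c=\kappa,\\
\delta^{c/(2\kappa)},& c<\kappa.
\end{cases}
\]
Example \ref{ex} shows that none of these three orders can be improved.

\section{Sub-optimality and Lasry-Lions regularization}

Let $R_n:=n(n-A)^{-1}$. These are contractions with range $D(A)$ that converge strongly to the identity, and $AR_n=n(R_n-I)$ is bounded. Fix an orthonormal basis $(e_k)$ of $H$ contained in $D(A)$, and let $P_k$ be the orthogonal projection onto the span of $e_1,\dots,e_k$ (with $P_k=I$ if $k\ge\dim H$).

We use the following standard energy inequality. Let $Z$ be the mild solution of
\[
dZ_t=(AZ_t+\alpha_t)\,dt+\Sigma_t\,dW_t+\int_{E_0}\Theta_t(z)\,\tilde N(dz,dt)
\]
with square integrable data. Then
\begin{equation}\label{energy}
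\Exp|Z_t|^2\le\Exp|Z_0|^2+\Exp\int_0^t\Big(2\seq{Z_s,\alpha_s}+\|\Sigma_s\|_{\rm HS}^2+\int_{E_0}|\Theta_s|^2\,d\nu\Big)ds .
\end{equation}
Indeed, $R_nZ$ is a semimartingale. One applies It\^o's formula to $|R_nZ|^2$, uses $\seq{AR_nZ,R_nZ}\le0$, and lets $n\to\infty$. The same inequality holds conditionally, starting from a stopping time.

Write $T_0=0$, and let $T_1,T_2,\dots$ be the successive times of the large jumps (all infinite if $\lambda=0$). The first four lemmas adapt familiar arguments to our setting.

\begin{lemma}\label{lem:mod}
There is a modulus $\omega_0$, constant on $[1,\infty)$ and depending only on $c,K_1,K_2,\lambda,\omega_1,\omega_2$, such that
\[
|\calJ(x,u)-\calJ(y,u)|\le\omega_0(|x-y|),\qquad x,y\in H,\ u\in\U .
\]
If a function $v$ has modulus $\omega_0$, then $v$ and all the functions
\[
y\mapsto h(y,u)+\int_{E_1}v(y+\eta(y,u,z))\,\nu(dz)
\]
have the modulus
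\begin{equation}\label{common}
\omega_0(r)+\omega_2(r\wedge1)+\lambda\,\omega_0\big(r+\omega_1(r)/\lambda\big),
\end{equation}
where the last term is $0$ if $\lambda=0$. If $\omega_1(r)=K_3r$ and $\omega_2(r)=Lr$, one can take $\omega_0=Lm$, and then \eqref{common} is at most \eqref{lipmod}.
\end{lemma}

\begin{proof}
Put $r=|x-y|$, $\kappa_0=K_1+K_2^2/2$ and
\[
\ell_t:=|X^{x,u}_t-X^{y,u}_t|\wedge1,\qquad \Phi_t:=e^{-\kappa_0t}\ell_t,\qquad v_k(t):=\Exp[\ell_t\one_{t<T_k}].
\]
Let $Y,Y'$ solve \eqref{sde} without large jumps, starting at time $T_j$ from $X^{x,u}_{T_j}$ and $X^{y,u}_{T_j}$. By \eqref{energy} and the inequalities of Gronwall and Jensen, $e^{-\kappa_0t}(|Y_t-Y'_t|\wedge1)$ is a bounded supermartingale after $T_j$. It equals $\Phi_t$ on $[T_j,T_{j+1})$ and almost surely does not jump at $T_{j+1}$. By optional stopping,
\[
\Exp[\Phi_t\one_{T_j\le t<T_{j+1}}]+\Exp[\Phi_{T_{j+1}-}\one_{T_{j+1}\le t}]\le\Exp[\Phi_{T_j}\one_{T_j\le t}].
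\]
Sum over $j=0,\dots,k$. The compensation formula, (A3) and the concavity of $\omega_1$ give
\begin{equation}\label{rec}
\begin{split}
e^{-\kappa_0t}v_{k+1}(t)&\le r+\sum_{j=1}^k\Exp\big[(\Phi_{T_j}-\Phi_{T_j-})\one_{T_j\le t}\big]\\
&\le r+\int_0^te^{-\kappa_0s}\omega_1(v_k(s))\,ds .
\end{split}
\end{equation}
We have $v_0=0$. By induction, $v_k(t)\le\bar v_k(t,r)$, where $\bar v_k$ depends only on $\kappa_0$ and $\omega_1$ and tends to $0$ as $r\to0$, locally uniformly in $t$. Hence
\[
\Exp\ell_t\le\chi(t,r):=1\wedge\inf_k\big\{\bar v_k(t,r)+\Prob(T_k\le t)\big\},
\]
and $\chi(t,r)\to0$ as $r\to0$. By (A4) and Jensen's inequality,
\[
|\calJ(x,u)-\calJ(y,u)|\le\int_0^\infty e^{-ct}\omega_2(\chi(t,r))\,dt .
\]
The right side is bounded and tends to $0$ with $r$, so it lies below a modulus $\omega_0$ that is constant on $[1,\infty)$. Formula \eqref{common} follows from (A3), (A4) and Jensen's inequality for the probability measure $\nu|_{E_1}/\lambda$.

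If $\omega_1(r)=K_3r$, induction in \eqref{rec} gives $v_k(t)\le re^{\kappa t}$. So $\Exp\ell_t\le re^{\kappa t}\wedge1$, and $\omega_0=Lm$ is admissible when $\omega_2(r)=Lr$. Finally, $r\wedge1\le c\,m(r)$, and $\lambda\,m(r+K_3r/\lambda)\le(\lambda+K_3)\,m(r)$ by concavity.
\end{proof}

Call a control \emph{simple} if there are deterministic times $0=t_0<\dots<t_n<t_{n+1}=\infty$ such that, on each interval $(t_j,t_{j+1}]$, it equals a finitely valued measurable function of the noise up to time $t_j$. Let $\tilde V\ge V$ be the infimum of $\calJ$ over simple controls, and define $\tilde h$ by \eqref{hhat} with $\tilde V$ in place of $V$. We shall see that $\tilde V=V$. For $u\in U$, let $Y^{x,u}$ solve \eqref{sde} with the constant control $u$ and with the large jumps deleted. Put $\hat c:=c+\lambda$.

\begin{lemma}\label{lem:dpp}
For all $x\in H$, $u\in U$ and $t>0$,
\[
\tilde V(x)\le\Exp\Big[\int_0^te^{-\hat cs}\,\tilde h(Y^{x,u}_s,u)\,ds+e^{-\hat ct}\,\tilde V(Y^{x,u}_t)\Big].
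\]
\end{lemma}

\begin{proof}
Let $X=X^{x,u}$ and
\[
M_t:=\int_0^te^{-cs}h(X_s,u)\,ds+e^{-ct}\tilde V(X_t).
\]
Given $\delta>0$, choose disjoint non-empty Borel sets $B_1,\dots,B_n$ of diameter at most $\delta$ with $\Prob(X_t\notin\bigcup_jB_j)\le\delta$. For each $j$ choose a simple control that is $\delta$-optimal for $\tilde V$ at some point of $B_j$. Use the constant $u$ up to time $t$. Afterwards, on $\{X_t\in B_j\}$, use the $j$-th control computed from the increments of the noise after $t$, and keep $u$ otherwise. This control is simple. By independence of the increments and Lemma \ref{lem:mod}, its cost is at most
\[
\Exp M_t+\delta+2\omega_0(\delta)+2\delta|h|_0/c .
\]
Hence $\tilde V(x)\le\Exp M_t$ for all $x$ and $t$.

By the Markov property, $M$ is a bounded c\`adl\`ag submartingale, so $\tilde V(x)\le\Exp M_{t\wedge T_1}$. This is the claim if $\lambda=0$. Otherwise $T_1$ is exponential with rate $\lambda$, its mark $z_1$ has law $\nu|_{E_1}/\lambda$, and $T_1$, $z_1$ and $Y=Y^{x,u}$ are independent. Moreover $X=Y$ before $T_1$, and $X_{T_1}=Y_{T_1-}+\eta(Y_{T_1-},u,z_1)$. Integrating out $(T_1,z_1)$ gives the claim.
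\end{proof}

\begin{lemma}\label{lem:gen}
Let $f\in\calC^2_{\rm b}(H)$ and $u\in U$.
\begin{enumerate}
\item[(i)] If $y_n\to y$ and the linear contractions $B_n$ converge strongly to $B$, then $G^u(f\circ B_n)(y_n)\to G^u(f\circ B)(y)$, and likewise for $J^u$. Moreover,
\[
|G^u(f\circ B)(y)|+|J^u(f\circ B)(y)|\le C\|f\|_2(1+|y|^q),
\]
with $C$ independent of $B$, $y$ and $u$.
\item[(ii)] For $x\in D(A)$,
\[
\lim_{t\downarrow0}\frac{\Exp f(Y^{x,u}_t)-f(x)}{t}=\seq{Ax,Df(x)}+G^uf(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(k_j)$ be an orthonormal basis of $\Xi$. By Taylor's formula,
\begin{align*}
G^u(f\circ B)(y)={}&\seq{Bb,Df(By)}+\tfrac12\sum_j\seq{D^2f(By)B\sigma k_j,B\sigma k_j}\\
&+\int_{E_0}\int_0^1(1-s)\seq{D^2f(By+sB\eta)B\eta,B\eta}\,ds\,d\nu .
\end{align*}
Together with $|J^u(f\circ B)|\le2\lambda|f|_0$, this gives the bound. By (A2), $B_nb(y_n,u)$, $B_n\sigma(y_n,u)$ and $B_n\eta(y_n,u,\cdot)$ converge in $H$, in Hilbert-Schmidt norm and in $L^2(E_0;H)$ respectively. By (A3), the last sequence also converges in measure on $E_1$. The function $(y,v)\mapsto\seq{D^2f(y)v,v}$ is continuous and bounded by $|D^2f|_0|v|^2$. The convergence follows by dominated convergence along subsequences.

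(ii) Write $Y=Y^{x,u}$ and fix $t$. As in the mild It\^o formula \cite{DJR}, we use that $s\mapsto S_{t-s}Y_s$ is a semimartingale on $[0,t]$. It starts from $S_tx$ and has coefficients $S_{t-s}b$, $S_{t-s}\sigma$ and $S_{t-s}\eta$. Apply the finite-dimensional It\^o formula to $f(P_kS_{t-s}Y_s)$ and let $k\to\infty$, using (i). This gives
\[
\Exp f(Y_t)-f(S_tx)=\int_0^t\Exp\,G^u(f\circ S_{t-s})(Y_s)\,ds .
\]
Since $Y_s\to x$ in $L^2$ as $s\to0$, part (i) and uniform integrability show that the right side is $t\,G^uf(x)+o(t)$. Finally, $f(S_tx)-f(x)=t\seq{Ax,Df(x)}+o(t)$.
\end{proof}

\begin{lemma}[Weak duality]\label{lem:weak}
Let $f$ be a sub-solution and let $\mu\in\M$ satisfy $\res_x(\mu)\le\delta$. Then
\begin{equation}\label{weak}
f(x)\le\int h\,d\mu+\delta\|f\|_2 .
\end{equation}
Moreover, $\rho_\delta\le V$ for every $\delta>0$, and $\res_x(\gamma^{x,u})=0$ whenever $\gamma^{x,u}\in\M$. Every sub-solution satisfies $f\le V$.
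\end{lemma}

\begin{proof}
The operator $R_n^*$ maps $H$ into $D(A^*)$. Hence $\varphi=f\circ P_kR_n$ belongs to $\calD$, with $\|\varphi\|_2\le\|f\|_2$ and
\[
\seq{y,A^*D\varphi(y)}=\seq{AR_ny,P_kDf(P_kR_ny)} .
\]
Insert $\varphi$ in the definition of the residual and let $k\to\infty$. By Lemma \ref{lem:gen}(i) and dominated convergence,
\begin{align*}
f(R_nx)-\delta\|f\|_2
&\le\int\big[cf(R_ny)-\seq{AR_ny,Df(R_ny)}-(G^u+J^u)(f\circ R_n)(y)\big]\,d\mu\\
&\le\int\big[h(R_ny,u)+(G^u+J^u)f(R_ny)-(G^u+J^u)(f\circ R_n)(y)\big]\,d\mu .
\end{align*}
The second step is \eqref{hjb} at the point $R_ny\in D(A)$. Letting $n\to\infty$ in the same way gives \eqref{weak}.

Now fix $u\in\U$ and let $\tau_n=n\wedge\inf\{t:|X^{x,u}_t|>n\}$. Define $\gamma_n$ like $\gamma^{x,u}$, but with the time integral stopped at $\tau_n$. Then $\gamma_n\in\M$ and $\gamma_n\uparrow\gamma^{x,u}$. For $\varphi\in\calD$, the finite-dimensional It\^o formula gives
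\[
\int[c\varphi-\calL^v\varphi](y)\,\gamma_n(dy,dv)=\varphi(x)-\Exp\big[e^{-c\tau_n}\varphi(X^{x,u}_{\tau_n})\big].
\]
Thus $\res_x(\gamma_n)\le\Exp e^{-c\tau_n}\to0$, while $\int h\,d\gamma_n\to\calJ(x,u)$. This proves $\rho_\delta\le V$ and, by \eqref{weak}, $f\le V$. If $\gamma^{x,u}\in\M$, dominated convergence in the last identity gives $\res_x(\gamma^{x,u})=0$.
\end{proof}

We turn to the regularization. Let $\Pi$ be the convex set of finitely supported probability measures on $H$. For $\pi\in\Pi$ put
\[
\bar\pi:=\int\xi\,\pi(d\xi),\qquad Q(\pi):=\int|\xi|^2\,\pi(d\xi)+|\bar\pi|^2 .
\]
Without the term $|\bar\pi|^2$, formula \eqref{w} below would be an ordinary sup-convolution, which is only semiconvex. That term supplies the opposite bound on the Hessian.

\begin{lemma}\label{lem:LL}
Let $v:H\to\R$ be bounded with modulus $\omega\not\equiv0$. For $\eps>0$ put $\theta:=\omega(\eps)$, $a:=2\theta/\eps^2$ and
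\begin{equation}\label{w}
w(x):=\sup_{\pi\in\Pi}\Big\{\int v(x+\xi)\,\pi(d\xi)-aQ(\pi)\Big\}.
\end{equation}
Then $v\le w\le v+\theta$, and the supremum may be restricted to those $\pi$ with $aQ(\pi)\le2\theta$. The function $w$ is Fr\'echet differentiable, $Dw$ is $4a$-Lipschitz, and $|Dw|_0\le5\theta/\eps$.
\end{lemma}

\begin{proof}
By concavity, $\omega(r)\le\theta\max\{1,r/\eps\}$. Therefore
\begin{equation}\label{quad}
\omega(r)\le\theta+\tfrac a2r^2,\qquad r\ge0 .
\end{equation}
So the expression in braces is at most $v(x)+\theta-\frac a2Q(\pi)$, while it equals $v(x)$ for the point mass at $0$. This proves the first two claims.

Let $\pi'$ be the translate of $\pi$ by $x$. Then
\begin{align*}
Q(\pi)&=\int|y|^2\,\pi'(dy)+|\bar\pi'|^2-4\seq{\bar\pi',x}+2|x|^2\\
&=\int|y|^2\,\pi'(dy)+|\bar\pi'-2x|^2-2|x|^2 .
\end{align*}
By the first line, $F(x):=w(x)+2a|x|^2$ is a supremum of affine functions, hence convex. By the second line,
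\[
w(x)-2a|x|^2=\sup_{\pi'\in\Pi}\Big\{\int\big(v(y)-a|y|^2\big)\,\pi'(dy)-a|\bar\pi'-2x|^2\Big\}.
\]
The expression in braces is jointly concave in $(\pi',x)$, so the supremum is concave in $x$. Thus $F$ and $4a|\cdot|^2-F$ are both convex. They are also continuous, because $w$ has modulus $\omega$ by \eqref{w}.

By the Baillon-Haddad theorem, in the form \cite[Theorem 2.1]{BC}, these properties imply that $F$ is Fr\'echet differentiable and that
\[
|DF(x)-DF(y)|^2\le8a\seq{DF(x)-DF(y),x-y}.
\]
Completing the square gives $|Dw(x)-Dw(y)|\le4a|x-y|$. Taylor's formula along a segment of length $\eps$ then yields $\eps|Dw(x)|\le\omega(\eps)+2a\eps^2=5\theta$.
\end{proof}

The next step makes the Hessian exist everywhere without increasing its bound. Smoothing by an infinite convolution goes back to Fabian et al.\ \cite{FWZ}. For uniform approximation by functions with a bounded, strongly continuous Hessian see Priola \cite{Pri}.

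\begin{lemma}\label{lem:moll}
For every $r>0$ there is a probability measure $\zeta$, concentrated on $\{e\in D(A):|e|+|Ae|\le r\}$, with the following property. If $w$ is bounded and has a bounded, $M$-Lipschitz gradient, then $g(x):=\int w(x+e)\,\zeta(de)$ belongs to $\calC^2_{\rm b}(H)$, with $|Dg|_0\le|Dw|_0$ and $|D^2g|_0\le M$. If $\dim H<\infty$, then $g$ is of class $\calC^\infty$.
\end{lemma}

\begin{proof}
Choose $r_k>0$ with $\sum_kr_k(1+|Ae_k|)\le r$. Let $\zeta$ be the law of $\sum_kr_k\vartheta_ke_k$, where the $\vartheta_k$ are independent and have a smooth density supported in $[-1,1]$. The gradient $Dg=\int Dw(\cdot+e)\,\zeta(de)$ is bounded by $|Dw|_0$ and is $M$-Lipschitz.

For each $k$, $Dg$ is the convolution of a bounded Lipschitz map with a smooth, compactly supported kernel on $P_kH$. Hence for $v\in\bigcup_kP_kH$ the derivative of $Dg$ in the direction $v$ exists, is linear in $v$ and is continuous in $x$. The quotients $s^{-1}[Dg(x+sv)-Dg(x)]$ are $M$-Lipschitz in $v$, uniformly in $x$ and $s$. So these three properties extend to all $v\in H$, and $|D^2g|_0\le M$. In finite dimensions $\zeta$ has a smooth, compactly supported density, which gives the last claim.
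\end{proof}

The key estimate says that the penalty $Q$ grows at most exponentially when all the atoms of $\pi$ are moved by the same noise.

\begin{lemma}\label{lem:key}
Let $x,e\in H$, $u\in U$ and $\pi=\sum_{i=1}^np_i\delta_{\xi_i}\in\Pi$. Put $Y=Y^{x,u}$, $Y^i=Y^{x+e+\xi_i,u}$ and
\[
\xi_i(t):=Y^i_t-Y_t-S_te,\qquad \pi_t:=\sum_ip_i\delta_{\xi_i(t)},\qquad \Delta_t^2:=\sum_ip_i|Y^i_t-Y_t|^2 .
\]
Then, with $\beta:=3K_1+2K_2^2$,
\[
\Exp\Delta_t^2\le\Exp Q(\pi_t)+2|e|^2\le e^{\beta t}\big(Q(\pi)+2|e|^2\big).
\]
\end{lemma}

\begin{proof}
Since $S_t$ is a contraction,
\begin{equation}\label{Delta}
\Delta_t^2=\sum_ip_i|\xi_i(t)|^2+2\seq{\bar\pi_t,S_te}+|S_te|^2\le Q(\pi_t)+2|e|^2 .
\end{equation}
This gives the first inequality. Define $\mathcal T:H^n\to H^{n+1}$ by
\[
\mathcal T(v_1,\dots,v_n):=\Big(\sqrt{p_1}\,v_1,\dots,\sqrt{p_n}\,v_n,\ \sum_ip_iv_i\Big).
\]
Then $|\mathcal Tv|^2\le2\sum_ip_i|v_i|^2$, and $\mathcal T$ intertwines the diagonal actions of $S_t$ on $H^n$ and $H^{n+1}$.

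Each $\xi_i(\cdot)$ is a mild solution starting from $\xi_i$, whose coefficients are the differences of $b,\sigma,\eta$ at $Y^i$ and at $Y$. Hence $Z_t:=\mathcal T(\xi_1(t),\dots,\xi_n(t))$ is a mild solution in $H^{n+1}$ for the diagonal contraction semigroup. By (A2), its coefficients satisfy, for almost every $t$,
\[
|\alpha_t|^2\le2K_1^2\Delta_t^2,\qquad \|\Sigma_t\|^2_{\rm HS}+\int_{E_0}|\Theta_t|^2\,d\nu\le2K_2^2\Delta_t^2 .
\]
Moreover $|Z_t|^2=Q(\pi_t)$. Now \eqref{energy} and \eqref{Delta} give
\begin{align*}
\Exp Q(\pi_t)&\le Q(\pi)+\Exp\int_0^t\big(2\sqrt2K_1|Z_s|\Delta_s+2K_2^2\Delta_s^2\big)\,ds\\
&\le Q(\pi)+\beta\int_0^t\big(\Exp Q(\pi_s)+2|e|^2\big)\,ds .
\end{align*}
Gronwall's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The first assertion follows from Lemma \ref{lem:mod}, which also provides a common modulus for $\tilde V$ and the functions $\tilde h(\cdot,u)$. We first work with $\tilde V$ and $\tilde h$, and let $\omega\not\equiv0$ be any common modulus for them.

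Let $\theta$, $a$ and $w$ be given by Lemma \ref{lem:LL} with $v=\tilde V$. Let $\zeta$ and $g$ be given by Lemma \ref{lem:moll} with $r=\eps/10$. Then $g$ satisfies the two derivative bounds in \eqref{mainbounds}, and
\begin{equation}\label{small}
2ar^2\le\theta,\qquad r|Dw|_0\le\theta/2,\qquad \tilde V\le w\le g+\theta/2 .
\end{equation}

Fix $x\in D(A)$ and $u\in U$. Let $e\in D(A)$ satisfy $|e|+|Ae|\le r$, and let $\pi=\sum_ip_i\delta_{\xi_i}$ satisfy $aQ(\pi)\le2\theta$. Then $a(Q(\pi)+2|e|^2)\le3\theta$. In the notation of Lemma \ref{lem:key}, it follows that
\begin{equation}\label{e1}
a\,\Exp\Delta_t^2\le3\theta e^{\beta t},\qquad a\,\Exp Q(\pi_t)-aQ(\pi)\le3\theta(e^{\beta t}-1).
\end{equation}
By \eqref{quad},
\begin{equation}\label{e2}
\sum_ip_i\,\tilde h(Y^i_s,u)\le\tilde h(Y_s,u)+\theta+\tfrac a2\Delta_s^2 .
\end{equation}
For each outcome of the noise, $\pi_t$ is a competitor in \eqref{w} at the point $Y_t+S_te$. Also $|S_te-e|\le t|Ae|\le tr$. Therefore
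\begin{equation}\label{e3}
\sum_ip_i\tilde V(Y^i_t)\le w(Y_t+S_te)+aQ(\pi_t)\le w(Y_t+e)+\tfrac12\theta t+aQ(\pi_t).
\end{equation}

Apply Lemma \ref{lem:dpp} at the points $x+e+\xi_i$, average with the weights $p_i$, and use \eqref{e1}--\eqref{e3}. We obtain
\[
\sum_ip_i\tilde V(x+e+\xi_i)-aQ(\pi)
\le\Exp\Big[\int_0^te^{-\hat cs}\,\tilde h(Y_s,u)\,ds+e^{-\hat ct}w(Y_t+e)\Big]+\theta\,k(t),
\]
where
\[
k(t):=\tfrac32t+\tfrac32te^{\beta t}+3(e^{\beta t}-1)=3(1+\beta)t+o(t).
\]
The right side does not depend on $\pi$. By Lemma \ref{lem:LL}, the supremum of the left side over these $\pi$ is $w(x+e)$. Since $Y$ does not depend on $e$, integration against $\zeta(de)$ gives
\[
g(x)\le\Exp\Big[\int_0^te^{-\hat cs}\,\tilde h(Y_s,u)\,ds+e^{-\hat ct}g(Y_t)\Big]+\theta\,k(t).
\]
Divide by $t$ and let $t\downarrow0$. By Lemma \ref{lem:gen}(ii),
\[
(c+\lambda)g(x)-\seq{Ax,Dg(x)}-G^ug(x)\le\tilde h(x,u)+3(1+\beta)\theta .
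\]
The last inequality in \eqref{small} gives
\[
\tilde h(x,u)\le h(x,u)+J^ug(x)+\lambda g(x)+\lambda\theta/2 .
\]
Consequently
\[
f_\eps:=g-\frac{3+3\beta+\lambda/2}{c}\,\theta
\]
is a sub-solution. By \eqref{small} and Lemma \ref{lem:weak},
\[
\tilde V-C_0\,\omega(\eps)\le f_\eps\le V\le\tilde V .
\]
Letting $\eps\to0$ shows that $\tilde V=V$, and hence $\tilde h=\hat h$. The argument therefore applies to every modulus $\omega$ allowed in the statement, and proves \eqref{mainbounds}. Together with Lemma \ref{lem:weak}, this gives $V=\rho^*$.
\end{proof}

Since $\tilde V=V$, every class of controls lying between the simple and the predictable ones has the same value function.

\section{Stability of the primal program and sharpness}

\begin{proof}[Proof of Theorem \ref{stab}]
(i) Lemma \ref{lem:weak} gives $\rho_\delta\le V$. Take $\eps=\sqrt\delta\le1$ in Theorem \ref{main}. Since $|V|_0\le|h|_0/c$, the bounds \eqref{mainbounds} imply
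\[
\delta\|f_\eps\|_2\le(C_0+8)\,\omega(\eps)+\delta|h|_0/c .
\]
If $\mu\in\M$ and $\res_x(\mu)\le\delta$, then \eqref{weak} gives
\[
V(x)\le f_\eps(x)+C_0\,\omega(\eps)\le\int h\,d\mu+(2C_0+8)\,\omega(\eps)+\delta|h|_0/c .
\]
This is the stated estimate. As $\rho\ge\rho_\delta$ for all $\delta$, it implies $\rho\ge V$. If all the measures $\gamma^{x,u}$ lie in $\M$, they have zero residual by Lemma \ref{lem:weak}, so $\rho(x)\le V(x)$.

(ii) We may assume $\delta>0$. For $g\in\calH$, let $V_g$ be the value function for the cost $g$. This cost satisfies (A4) with $\omega_2(r)=2r$. By (i), \eqref{lipmod} and the inequality $\delta/c\le m(\sqrt\delta)$,
\[
\inf_{\gamma\in\Gamma(x)}\int g\,d(\gamma-\mu)=V_g(x)-\int g\,d\mu\le C\,m(\sqrt\delta),
\]
where $C=1+2(2C_0+8)(1+c+\lambda+K_3)$.

Since $H\times U$ is separable, the convex set $\calH$ is compact and metrizable for pointwise convergence. The function $(g,\gamma)\mapsto\int g\,d(\gamma-\mu)$ is affine in each variable, and it is continuous in $g$ by dominated convergence. Under these conditions Fan's minimax theorem \cite{Fan} allows us to exchange $\sup_{g\in\calH}$ and $\inf_{\gamma\in\Gamma(x)}$. This proves the claim.
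\end{proof}

\begin{example}[The rates are optimal]\label{ex}
Fix $c>0$ and $\kappa\ge0$. Let $H=\R$ and $A=0$, let $U$ be a point, take no noise, and put
\[
b(y)=\kappa\max\{-1,\min\{y,1\}\},\qquad h(y)=-(|y|\wedge1).
\]
Then $K_1=\kappa$ and $K_2=K_3=0$. The trajectory from $y$ satisfies $|X_t|\wedge1=|y|e^{\kappa t}\wedge1$, so $V(y)=-m(|y|)$.

Let $f$ be a sub-solution with $|f''|_0\le M\,m(\eps)/\eps^2$ for some $M\ge1$. We have $f\le V$, and $m(\eps/M)\ge m(\eps)/M$ by concavity. With $s=\eps/M$ we get
\[
f(0)\le\frac{f(s)+f(-s)}2+\frac{s^2}2|f''|_0\le-m(s)+\frac{m(\eps)}{2M}\le V(0)-\frac{m(\eps)}{2M}.
\]
Thus, for the modulus \eqref{lipmod} and the given Hessian bound, the error in \eqref{mainbounds} is optimal up to a constant.

Next, let $\mu$ be the average of the occupation measures of the trajectories from $\sqrt\delta$ and $-\sqrt\delta$. For $\varphi\in\calD$,
\[
\Big|\int[c\varphi-\calL\varphi]\,d\mu-\varphi(0)\Big|
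=\Big|\frac{\varphi(\sqrt\delta)+\varphi(-\sqrt\delta)}2-\varphi(0)\Big|\le\frac\delta2\|\varphi\|_2 .
\]
So $\res_0(\mu)\le\delta$, while $\int h\,d\mu=V(0)-m(\sqrt\delta)$. Since $h\in\calH$, both $V(0)-\rho_\delta(0)$ and the distance from $\mu$ to $\Gamma(0)$ are at least $m(\sqrt\delta)$.
\end{example}

\begin{remark}[Mollification alone depends on the dimension]\label{rem:moll}
Let $\zeta$ be any probability measure on the ball of radius $\eps\le1/4$ in $\R^d$. For some coordinate $i$ we have $\int|e_i|\,\zeta(de)\le s:=\eps/\sqrt d$, where $e_i$ now denotes the $i$-th coordinate of $e$. The $1$-Lipschitz function $v(x)=|x_i|\wedge1$ then satisfies $|v*\zeta-v|_0\le s$. Hence the second difference of $v*\zeta$ at $0$, with step $4s$ in that coordinate, is at least $4s$. The Lipschitz constant of its gradient is therefore at least $1/(4s)=\sqrt d/(4\eps)$. This loss is well known in randomized smoothing, see Duchi et al.\ \cite{DBW}.
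\end{remark}

\begin{remark}[The class of sub-solutions]
Let $\dim H=\infty$, let $A$ and all the coefficients vanish, and let $h$ be independent of $u$. Then $V=h/c$.

Take $h(y)=(1-|y|)^+$. A cylindrical sub-solution takes the same value at $0$ and at some unit vector, so it is at most $0$ at the origin, whereas $V(0)=1/c$. Thus cylindrical test functions suffice for the primal program, by Theorem \ref{stab}, but restricting the dual program to them creates a gap.

Nemirovskii and Semenov \cite{NS} showed that some bounded uniformly continuous function on $H$ is not a uniform limit of functions with a uniformly continuous second Fr\'echet derivative. Taking this function as $h$ shows that, in Theorem \ref{main}, $D^2f_\eps$ cannot be required to be uniformly continuous in operator norm.
\end{remark}

\end{document}
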